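# Three Steps of SGD Can Make a Wide ReLU Network Remember Its Weight Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does an infinitely wide network forget the distribution of its hidden weights? Golikov and Yang proved that, for smooth activations, only the mean and variance survive training. We show that this cannot be extended to ReLU without further assumptions. Our example is a bias-free network with two hidden layers in the maximal update parametrization, with input weights uniform on $[0,1]$. We train it by SGD on three specific examples, at any fixed positive learning rate, and compute its infinite-width limit on a hyperplane of inputs. The limit is random, and its law determines the entire distribution of the hidden weights, among all centered distributions with unit variance and finite moments. We also show that the Lipschitz master theorem for Tensor Programs is sharp: the same complete loss of universality can occur once the growth and Hölder exponents are both relaxed by any $\varepsilon>0$.

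## 1 Introduction

**The universality principle.** Golikov and Yang [7] put forward the following principle for wide networks. Once we fix how the input weights, output weights and biases are sampled, the $n\times n$ hidden matrices matter only through the mean and variance of their entries. They prove it for Tensor Programs with polynomially smooth nonlinearities, and also with Lipschitz nonlinearities when the entries are sub-Gaussian.

Neither theorem covers the training of a ReLU network, whose backward pass contains a step function. One might regard this as a technical gap, and expect any exception to involve discrete weights. We show that universality fails in a plain multilayer perceptron, even between Gaussian and uniform hidden weights.

**Why it fails.** Suppose that on some input only finitely many neurons of the first layer are active. However small their activations are, they decide the sign pattern of the second layer. That pattern is then aligned with finitely many columns of the hidden matrix, so backpropagation sends a gradient of order $\sqrt n$ to those neurons. After the update, finitely many weights per row make an order-one contribution to the second layer, and no central limit theorem applies to them.

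**Our contributions.**

1. We compute the limit of a ReLU network with nonnegative input weights after three particular SGD steps (Theorem 3.3). The data, the learning rate and the rescaled weight distributions do not depend on the width.
2. We prove that no two hidden weight distributions with mean zero, variance one and finite moments give the same limit (Theorem 3.4).
3. We obtain the same conclusion for a Tensor Program whose nonlinearities are continuous and arbitrarily close to Lipschitz (Theorem 4.3). A short complementary result (Proposition 4.4) shows that each example violates exactly one of two conditions that together ensure universality.

## 2 Related works

**Universality.** For approximate message passing and related iterations, universality is known for polynomial nonlinearities [2] and Lipschitz ones [4, 9, 15]. Dwivedi and Kim [6] need only a fourth moment when the nonlinearities are Lipschitz and $C^1$. Lovig, Wang and Fan [10] treat non-separable maps. These are positive results, and none covers ReLU backpropagation. We know of no earlier example in which a fixed number of SGD steps separates two light-tailed iid initializations of a hidden matrix with equal mean and variance.

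**Nonsmooth nonlinearities.** Yang's Gaussian master theorem allows arbitrary polynomially bounded nonlinearities in programs without scalars [16, Theorem 2.10]. With scalars, he assumes rank stability or pseudo-Lipschitz nonlinearities, and observes that some such assumption is needed [16, Remark E.13 and Theorem E.15]. So degeneracy is already known to disrupt the Gaussian limit formula. What we add is that it can expose the whole distribution of the entries, and that SGD can produce such a degeneracy by itself.

The feature learning limit of Yang and Hu [17] assumes more smoothness than ReLU has, and [8] suggests that weaker assumptions should suffice. Ranasinghe, Takahashi and de Abreu [14] handle discontinuous denoisers when noise keeps the limiting inputs from having atoms.

**Ideas we borrow.** The alignment of $A^\top\operatorname{sign}(Ax)$ with a sparse vector $x$ underlies one-bit compressed sensing [12], where very sparse vectors are known to be sensitive to the entry distribution [1]. The program in Theorem 4.3 is a one-sided version of Boyd's power method for $\ell^p$ operator norms [3]. Such norms can themselves be non-universal [11]. Lemma A.3 is the classical argument behind Pólya's characterization of the Gaussian [13].

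## 3 Our main result

**Notation.** Functions and products of vectors act coordinatewise, and $\langle v\rangle=\frac1n\sum_\alpha v_\alpha$. We write $\sigma(t)=\max(t,0)$ and $\sigma'(t)=\mathbb I(t>0)$. A law $P$ on $\mathbb R$ is *admissible* if it has mean zero, variance one and finite moments of all orders. The variables $\xi,\xi_1,\xi_2,\dots$ are iid with law $P$.

Consider the network
$$f(x)=\big\langle V\,\sigma(W\sigma(Ux))\big\rangle,\qquad U\in\mathbb R^{n\times5},\quad W\in\mathbb R^{n\times n},\quad V\in\mathbb R^n .$$
We train all its parameters on the loss $\frac12(f(x)-y)^2$ in the maximal update parametrization [17], with learning rates $\eta n,\eta,\eta n$ for $U,W,V$. A step on the example $(x,y)$ computes
$$r=\sigma(Ux),\qquad h=Wr,\qquad \delta=V\sigma'(h),\qquad \chi=y-f(x),$$
and simultaneously updates
$$U\leftarrow U+\eta\chi\,\big(\sigma'(Ux)\,W^\top\delta\big)x^\top,\qquad W\leftarrow W+\frac{\eta\chi}{n}\,\delta r^\top,\qquad V\leftarrow V+\eta\chi\,\sigma(h). \tag{1}$$

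**Setup 3.1.** *Fix $\eta>0$ and an admissible $P$. All initial weights are independent, with*
$$U_{\alpha i}\sim\mathrm{Unif}[0,1],\qquad \sqrt n\,W_{\alpha\beta}\sim P,\qquad V_\alpha\sim\mathcal N(0,1).$$
*Let $a=e_1+e_2$ and $b=e_3$. Take one step on each of $(a,0)$, $(b,1)$, $(-a,1)$, in this order, and call the resulting function $f_3$.*

To describe the limit, let $\mathsf V,\mathsf G\sim\mathcal N(0,1)$ and $\mathsf H\sim\mathcal N(0,1/3)$ be independent, and put
$$\mathsf B=\tfrac32\mathsf H+\tfrac\eta2\mathsf V\sigma'(\mathsf H),\qquad \mathsf C=\mathsf V+\eta\sigma(\mathsf H),\qquad \mu=\mathbb E\,\mathsf C=\frac{\eta}{\sqrt{6\pi}} .$$
For $\mathsf U$ uniform on $[0,1]^5$, put
$$\ell(x)=\mathbb E\,\sigma(\mathsf U\cdot x),\qquad q(x)=\mathbb E\,\sigma(\mathsf U\cdot x)^2,\qquad \tau(x)=\sqrt{q(x)-\tfrac34\ell(x)^2}.$$
For a law $Q$ with finite variance and an independent $\mathsf Y\sim Q$, define on the hyperplane $b^\perp$
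$$F_Q(x)=\mathbb E\Big[\mathsf C\,\sigma\big(\ell(x)\mathsf B+\tau(x)\mathsf G+\eta\mu\,\sigma(-a\cdot x)\,\mathsf Y\big)\Big]. \tag{2}$$

**Definition 3.2** (The random law $Q_P$)**.** Draw $G_0\sim\mathcal N(0,1)$, then $K\sim\mathrm{Poisson}(7\eta^2G_0^2/24)$, then iid $R_1,\dots,R_K$ with density $4\,\mathbb E\,\sigma(\mathsf G-r)$ on $r>0$. Holding these fixed, set
$$m_j=\mathbb E_\xi\Big[\xi_j\,\sigma'\Big(\sum_{i\le K}R_i\xi_i\Big)\Big],$$
and let $Q_P$ be the law of $\sum_{j\le K}m_j\xi_j$.

Each $m_j$ is nonnegative, because $\xi_j$ is centered and the other factor is nondecreasing in $\xi_j$.

**Theorem 3.3** (Limit of the ReLU network)**.** *Consider Setup 3.1. As $n\to\infty$, the finite-dimensional distributions of $(f_3(x))_{x\in b^\perp}$ converge to those of the random function $F_{Q_P}$.*

**Theorem 3.4** (The limit determines the weight distribution)**.** *Fix $\eta>0$. If $P\ne P'$ are admissible, then $F_{Q_P}$ and $F_{Q_{P'}}$ have different finite-dimensional distributions.*

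For the common initializations, the prediction on the last training input already shows the difference. Since $\ell(-a)=\tau(-a)=0$, Theorem 3.3 gives
$$f_3(-a)\ \xrightarrow{\ d\ }\ \frac{\eta^3}{3\pi}\,\mathbb E_\xi\,\sigma\Big(\sum_{j\le K}m_j\xi_j\Big). \tag{3}$$
This limit is zero when $K=0$, which has probability $(1+7\eta^2/12)^{-1/2}$. For Gaussian weights, $m_j=R_j/(\sqrt{2\pi}\,\|R\|)$, so the limit equals $\eta^3/(6\pi^2)$ whenever $K\ge1$. For general $P$, it equals $\eta^3(\mathbb E|\xi|)^2/(12\pi)$ when $K=1$.

| Hidden weights | Limit of $f_3(-a)$ when $K=1$ |
|---|---|
| Gaussian | $\eta^3/(6\pi^2)$ |
| Uniform | $\eta^3/(16\pi)$ |
| Rademacher | $\eta^3/(12\pi)$ |

### 3.1 The mechanism in a simple scenario

We outline the case $K=1$ informally. The proofs are in Appendices B and C.

**Step 1 activates one neuron.** Initially the whole first layer is inactive on $-a$. The first label is zero, so the first residual is of order $n^{-1/2}$. Each coordinate of $Ua$ has density $t$ at small $t>0$. Hence only $O(1)$ neurons are close enough to the threshold to cross it. Suppose only neuron $j$ does.

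**Step 2 shifts the output weights.** The entries of $V$ acquire mean $\mu>0$. Since $b\perp a$, neuron $j$ stays active on $-a$.

**Step 3 amplifies the neuron.** To leading order, the second layer is a positive multiple of column $j$ of $W$. Therefore
$$(W^\top\delta)_j\simeq\sum_\beta V_\beta\,\sigma(W_{\beta j})\simeq\sqrt n\,\mu\,\mathbb E\sigma(\xi).$$
After the update, the second-layer preactivations on $-a$ are distributed as $2\eta\mu\,\mathbb E[\sigma(\xi)]\,\xi$. They are a rescaled copy of the weight distribution.

## 4 The boundary of the master theorem

A Tensor Program starts with matrices $A^1,\dots,A^L$ and vectors $g^1,\dots,g^{M_0}$. For $M_0<i\le M$ it computes
$$g^i=W^i\phi^i(g^{<i};c^{<i}),\qquad c^i=\langle\psi^i(g^{<i};c^{<i})\rangle, \tag{4}$$
where $W^i$ is one of the matrices or its transpose, and $g^{<i},c^{<i}$ are the earlier vectors and scalars. The formulation in [7] has $\psi^i=\phi^i$. The two are equivalent after adding lines.

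**Setup 4.1.** *The initial vectors have standard Gaussian entries. The entries of each $\sqrt nA^l$ have an admissible law $P$. All these entries are independent, and there are no initial scalars.*

A function is *polynomially smooth* if it is $C^\infty$ and it and all its derivatives are polynomially bounded. We quote only the following part of the known results.

**Theorem 4.2** (Golikov and Yang [7, Theorems 3.7 and D.2])**.** *Consider Setup 4.1. Suppose that all nonlinearities are polynomially smooth, or that all are Lipschitz and $P$ is sub-Gaussian. Then every scalar converges in probability to a constant that does not depend on $P$.*

For $0\le\varepsilon<1$, call $\phi$ *Lipschitz up to $\varepsilon$* if, for some constant $C$,
$$|\phi(v)-\phi(v')|\le C\Big[(1+\|v\|+\|v'\|)^\varepsilon\|v-v'\|+\|v-v'\|^{1-\varepsilon}\Big].$$
The case $\varepsilon=0$ is the Lipschitz condition.

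**Theorem 4.3** (Sharpness of the Lipschitz condition)**.** *For every $\varepsilon\in(0,1)$ there is a program in Setup 4.1, with one matrix and with all nonlinearities Lipschitz up to $\varepsilon$, whose last vector $y$ has the following properties.*

1. *For every admissible $P$ and every $\psi\in C_c^\infty(\mathbb R)$, the scalar $\langle\psi(y)\rangle$ converges in distribution.*
2. *For any admissible $P\ne P'$, there is such a $\psi$ for which the two limits have different laws.*

To locate the two examples, say that the first $i$ lines of a program are *universal* if there are a law $\nu_i$ and constants $\mathring c^{\le i}$ such that, for every admissible $P$, the following hold in probability: the scalars converge to these constants, and the empirical law of the coordinates of $(g^1,\dots,g^i)$ converges to $\nu_i$ in the Wasserstein distance $\mathcal W_2$.

**Proposition 4.4.** *Consider Setup 4.1 with Borel nonlinearities. Suppose that for every $i$:*

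1. *$\phi^i$ has at most linear growth and $\psi^i$ at most quadratic growth in the vector arguments, locally uniformly in the scalars;*
2. *if the first $i-1$ lines are universal, then $\phi^i$ and $\psi^i$ are continuous at $(g;\mathring c^{<i})$ for $\nu_{i-1}$-almost every $g$.*

*Then the whole program is universal.*

The proof, in Appendix E, is a routine approximation of the kind used in [7, Appendix D] and [14].

Any fixed number of steps (1) is a program. Its vectors are the products of the initial $W$ and $W^\top$ with $r_t$ and $\delta_t$, where $t$ indexes the steps. Its scalars are $\chi_t$, $\langle r_sr_t\rangle$ and $\langle\delta_s\delta_t\rangle$. The uniform input weights are images of Gaussians under the normal distribution function.

Condition 1 holds for this program whenever the activation has a bounded derivative. So replacing ReLU by any $C^1$ activation with bounded derivative restores universality. For ReLU itself, failure requires a training preactivation whose limit has an atom at zero. Thus Theorem 3.3 violates only condition 2, and Theorem 4.3 violates only condition 1.

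## 5 Limitations of our results

Our network is constructed to be degenerate. It uses nonnegative input weights, no biases, orthogonal inputs $a$ and $b$, and a first label that is exactly zero. We do not claim that universality fails for centered Gaussian input weights or for typical data, and we contradict no theorem of [7]. The example shows that any extension of those theorems to ReLU training needs an additional hypothesis, and that no condition on the admissible law $P$ alone can supply it.

## References

[1] A. Ai, A. Lapanowski, Y. Plan, R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.*, 2014.

[2] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

[3] D. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 1974.

[4] W.-K. Chen, W.-K. Lam. Universality of approximate message passing algorithms. *Electron. J. Probab.*, 2021.

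[5] Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields*, 1988.

[6] R. Dwivedi, T. Kim. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971.

[7] E. Golikov, G. Yang. Non-Gaussian Tensor Programs. *NeurIPS*, 2022.

[8] K. Hajjar, L. Chizat, C. Giraud. Training integrable parameterizations of deep neural networks in the infinite-width limit. arXiv:2110.15596.

[9] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.

[10] M. Lovig, T. Wang, Z. Fan. On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.

[11] *Asymptotics of norms of random rectangular matrices.* arXiv:2612.41302.

[12] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory*, 2013.

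[13] G. Pólya. Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Math. Z.*, 1923.

[14] K. R. R. Ranasinghe, T. Takahashi, G. T. F. de Abreu. On the state evolution of approximate message passing with discontinuous denoisers. arXiv:2610.08256.

[15] T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037.

[16] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685.

[17] G. Yang, E. J. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.

## A Technical Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_n=\langle v^2\rangle^{1/2}$. The relation $v\approx v'$ means that $\|v-v'\|_n\to0$ in probability. A tuple of vectors has *limit law* $\nu$ if the empirical law of its coordinates converges to $\nu$ in $\mathcal W_2$, in probability. Limit laws are unchanged under $\approx$.

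For an $n\times n$ matrix with iid entries $\xi/\sqrt n$ and admissible $P$, the operator norm tends to $2$ in probability [5]. We write $\Xi_j$ for $\sqrt n$ times its $j$th column.

**Lemma A.1** (Averages with a random parameter)**.** *Let a tuple $v$ have limit law $\nu$, and let $\theta_n\to\theta$ in distribution in $\mathbb R^J$. Let $\psi$ be Borel and vector-valued, with $\|\psi(\theta,\omega)\|\le C(\theta)(1+\|\omega\|^2)$ for a locally bounded $C$. Suppose that, almost surely in $\theta$, the function $\psi$ is continuous at $(\theta,\omega)$ for $\nu$-almost every $\omega$. Then $\langle\psi(\theta_n,v)\rangle\to\int\psi(\theta,\omega)\,d\nu(\omega)$ in distribution.*

No independence between $\theta_n$ and $v$ is assumed.

*Proof.* Let $\nu_n$ be the empirical law. Since $\nu$ is deterministic, $(\theta_n,\nu_n)\to(\theta,\nu)$ in distribution. Consider any deterministic sequence converging to a pair $(\theta,\nu)$ at which the continuity hypothesis holds. Then $\delta_{\theta_n}\otimes\nu_n$ converges weakly, $\psi$ is continuous almost everywhere for the limit, and $\mathcal W_2$ convergence makes $\psi$ uniformly integrable. So the integrals converge. The continuous mapping theorem finishes the proof. ∎

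In particular, suppose $v\approx v'$ have limit law $\nu$, and $\phi$ has linear growth and is $\nu$-almost everywhere continuous. Applying the lemma to $|\phi(\omega)-\phi(\omega')|^2$ gives $\phi(v)\approx\phi(v')$.

**Lemma A.2** (Limit law of the rows)**.** *Let $W,V$ be as in Setup 3.1. Let $\rho^1,\dots,\rho^k\in\mathbb R^n$ be jointly independent of $(W,V)$, with entries bounded by a constant and $\langle\rho^i\rho^l\rangle\to\Sigma_{il}$ in probability for a deterministic $\Sigma$. For fixed $J$, the tuple $(V,\Xi_1,\dots,\Xi_J,W\rho^1,\dots,W\rho^k)$ has limit law $\mathcal N(0,1)\otimes P^{\otimes J}\otimes\mathcal N(0,\Sigma)$.*

*Proof.* By conditioning and passing to subsequences, we may take the $\rho^i$ deterministic. Setting their first $J$ entries to zero changes each $W\rho^i$ by $O_{\mathbb P}(n^{-1/2})$ in $\|\cdot\|_n$. The rows of the tuple are now iid, with three independent blocks and uniformly bounded fourth moments. The last block converges to $\mathcal N(0,\Sigma)$ by Lyapunov's theorem. Chebyshev's inequality gives convergence of the empirical averages of bounded continuous functions and of $\|\omega\|^2$. This is convergence in $\mathcal W_2$. ∎

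**Lemma A.3.** *Let $P,P'$ be admissible. Suppose each is the law of a finite linear combination, with nonnegative coefficients, of independent samples from the other. Then $P=P'$.*

*Proof.* In each combination, the squared coefficients sum to one. If some coefficient equals one, then $P=P'$. Otherwise, substitute the combinations into each other repeatedly. This writes $P$ as the law of linear combinations of iid samples from $P$ whose squared coefficients sum to one and whose largest coefficient tends to zero. By Lindeberg's theorem, $P=\mathcal N(0,1)$. Hence also $P'=\mathcal N(0,1)$. ∎

## B Proof of Theorem 3.3

We write $U,W,V$ for the initial weights and $U_t,W_t,V_t$ for the weights after step $t$. The quantities $r_t,h_t,\delta_t,\chi_t$ are those computed during step $t$.

Let $u=Ua$ and $w=Ub$. Their entries are positive and bounded, with $\langle u^2\rangle\to7/6$ and $\langle w^2\rangle\to1/3$. The entries of $u$ are iid with density $\min(t,2-t)$ on $[0,2]$. Relabel the first-layer neurons so that $u_1<u_2<\dots<u_n$. After this permutation of its columns, $W$ is still iid and independent of $(U,V)$.

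### B.1 The first step

We have $h_1=Wu$, $\delta_1=V\sigma'(h_1)$ and $\chi_1=-\langle V\sigma(h_1)\rangle$. Put $N_n=\sqrt n\chi_1$ and $z=W^\top\delta_1$. Then $U_1=U+\eta\chi_1za^\top$, so the rescaled preactivations on $-a$ are
$$\theta_{n,\alpha}:=-\sqrt n\,(U_1a)_\alpha=-2\eta N_nz_\alpha-\sqrt n\,u_\alpha .$$

**The first $J$ neurons.** Given $(U,W)$, the vector $(N_n,z_1,\dots,z_J)$ is centered Gaussian. By Lemmas A.1 and A.2, its conditional covariances converge in probability:
$$\operatorname{Var}N_n=\langle\sigma(h_1)^2\rangle\to\tfrac7{12},\qquad \operatorname{Cov}(N_n,z_j)=-\langle\Xi_j\sigma(h_1)\rangle\to0,$$
$$\operatorname{Cov}(z_i,z_j)=\langle\Xi_i\Xi_j\sigma'(h_1)\rangle\to\tfrac12\,\mathbb I(i=j).$$
An unsorted entry of $u$ is at most $t/\sqrt n$ with probability $t^2/(2n)$ for $t\le\sqrt n$. So $(\sqrt nu_j)_{j\le J}$ converges to the first $J$ points $t_1<t_2<\cdots$ of a Poisson process of intensity $t\,dt$. Since the limiting covariance above is deterministic, these limits are jointly independent. Consequently, for each $J$,
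$$(\theta_{n,j})_{j\le J}\xrightarrow{\ d\ }(\theta_j)_{j\le J},\qquad \theta_j=\kappa G_j-t_j,\qquad \kappa=\eta\sqrt{7/6}\,|G_0|, \tag{5}$$
where $G_0,G_1,\dots$ are iid standard Gaussians independent of the $t_j$. The vector $(\theta_j)_{j\le J}$ has a density.

Given $\kappa$, the positive $\theta_j$ form a Poisson process with intensity $\mathbb E_{\mathsf G}\,\sigma(\kappa\mathsf G-r)\,dr$, by the marking and mapping theorems. Its total mass is $\kappa^2/4=7\eta^2G_0^2/24$. So, up to order, the positive $\theta_j$ are $\kappa R_1,\dots,\kappa R_K$, with $K$ and $R$ as in Definition 3.2.

**Bounding the other neurons.** Conditional Gaussianity and Jensen's inequality give $\mathbb E[z_\alpha^4\mid U]\le3\,\mathbb E\xi^4$. If $\theta_{n,\alpha}\ge0$ and $|N_n|\le\Lambda$, then $2\eta\Lambda|z_\alpha|\ge\sqrt nu_\alpha$. Apply Markov's inequality and sum over the neurons with $\sqrt nu_\alpha>T$:
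$$\mathbb P(\exists\,\alpha>J:\theta_{n,\alpha}\ge0)\le\mathbb P(|N_n|>\Lambda)+\mathbb P(\sqrt nu_{J+1}\le T)+3\,\mathbb E\xi^4\,(2\eta\Lambda)^4\int_T^\infty\frac{dt}{t^3}.$$
Sending $n$, $J$, $T$ and $\Lambda$ to infinity in this order gives
$$\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P(\exists\,\alpha>J:\theta_{n,\alpha}\ge0)=0. \tag{6}$$

Now fix $J$. We analyze the *truncated run*, whose third step treats the first-layer neurons $\alpha>J$ as inactive. It agrees with the true run outside the event in (6).

### B.2 The second step

Since $\chi_1=O_{\mathbb P}(n^{-1/2})$, we have $V_1\approx V$ and
$$\|W_1-W\|=\eta|\chi_1|\,\|\delta_1\|_n\|u\|_n\to0 .$$
Also $U_1b=w$, because $a\perp b$. Hence $h_2\approx H:=Ww$.

By Lemma A.2, the limit law of $(V,H)$ is that of $(\mathsf V,\mathsf H)$, and $\mathsf H$ has no atom at zero. Lemma A.1 therefore gives
$$\chi_2\to1,\qquad \delta_2\approx V\sigma'(H),\qquad V_2\approx V+\eta\sigma(H), \tag{7}$$
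$$\Big\|W_2-W-\frac\eta n\big(V\sigma'(H)\big)w^\top\Big\|\to0, \tag{8}$$
all in probability. Let $D_j$ be $\sqrt n$ times column $j$ of $W_2$. Then
$$D_j=\Xi_j+\frac\eta{\sqrt n}\big(\chi_1u_j\delta_1+\chi_2w_j\delta_2\big)\approx\Xi_j .$$
So the limit law of $(V_2,D_1,\dots,D_J)$ is that of $(\mathsf C,\xi_1,\dots,\xi_J)$, with independent components. Finally, $U_2x=U_1x$ for every $x\in b^\perp$.

### B.3 The third step

In the truncated run, $(r_3)_j=\sigma(\theta_{n,j})/\sqrt n$ for $j\le J$, and the other entries vanish. Thus
$$h_3=\frac1n\sum_{i\le J}\sigma(\theta_{n,i})D_i\approx0 .$$
It follows that $\chi_3\to1$, $V_3\approx V_2$ and $\|W_3-W_2\|\to0$ in probability. Since $\sigma'$ is invariant under positive scaling, the first-layer update is exactly
$$U_3=U_2-\eta\chi_3\sqrt n\,M_na^\top,\qquad M_{n,j}=\sigma'(\theta_{n,j})\Big\langle V_2D_j\,\sigma'\Big(\sum_{i\le J}\sigma(\theta_{n,i})D_i\Big)\Big\rangle,$$
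with $M_{n,\alpha}=0$ for $\alpha>J$.

We apply Lemma A.1 to the functions
$$\psi_j(\theta;c,\xi)=\sigma'(\theta_j)\,c\,\xi_j\,\sigma'(X),\qquad X=\sum_{i\le J}\sigma(\theta_i)\xi_i .$$
Its continuity hypothesis needs checking, since $P$ may have atoms. If $\theta_j<0$, then $\psi_j$ vanishes nearby. If $\theta_j>0$, then $\psi_j$ is continuous unless $X=0$ and $\xi_j\ne0$. For any fixed $\xi$ with $\xi_j\ne0$, the set $\{\theta:\theta_j>0,\ X=0\}$ is Lebesgue null. As $\theta$ has a density, Fubini's theorem gives the hypothesis. Hence, jointly in $j\le J$,
$$M_{n,j}\xrightarrow{\ d\ }\mu\,m_j^{(J)},\qquad m_j^{(J)}=\sigma'(\theta_j)\,\mathbb E_\xi[\xi_j\sigma'(X)]\ge0. \tag{9}$$

### B.4 Evaluating the trained network

Fix $x\in b^\perp$ and put $\rho=\sigma(Ux)$ and $s=-a\cdot x$. Then
$$U_3x=Ux-\eta\chi_1s\,z+\eta\chi_3s\sqrt n\,M_n .$$
The middle term is $\approx0$, since $\|z\|_n\le\|W\|\,\|V\|_n$. The last term is supported on $J$ coordinates, on which $Ux$ is bounded. Therefore
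$$\sigma(U_3x)\approx\rho+\sqrt n\,\sigma(\eta sM_n),$$
and both sides are $O_{\mathbb P}(1)$ in $\|\cdot\|_n$.

Because $x\perp b$, the variables $\mathsf U\cdot x$ and $\mathsf U\cdot b$ are independent, so $\langle w\rho\rangle\to\ell(x)/2$. Also $\langle w\sqrt n\,\sigma(\eta sM_n)\rangle=O_{\mathbb P}(n^{-1/2})$. By (8),
$$W_3\sigma(U_3x)\approx W\rho+\tfrac\eta2\ell(x)\,V\sigma'(H)+\sum_{j\le J}\sigma(\eta sM_{n,j})\,\Xi_j. \tag{10}$$

By Lemma A.2, the limit law of $(V,H,W\rho,\Xi_1,\dots,\Xi_J)$ is that of
$$\big(\mathsf V,\ \mathsf H,\ \tfrac32\ell(x)\mathsf H+\tau(x)\mathsf G,\ \xi_1,\dots,\xi_J\big).$$
Indeed, the third component has variance $q(x)$ and covariance $\ell(x)/2$ with $\mathsf H$.

Now insert (7) and (10) into $f_3(x)=\langle V_3\,\sigma(W_3\sigma(U_3x))\rangle$. By Cauchy–Schwarz, the errors tend to zero in probability. Lemma A.1, with parameter $M_n$ and its limit (9), shows that the truncated output converges in distribution to $F_{Q^{(J)}}(x)$, where $Q^{(J)}$ is the law of $\sum_jm_j^{(J)}\xi_j$ given $\theta$. For finitely many inputs, include one vector $W\rho$ for each. The convergence is then joint.

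**Removing the truncation.** Almost surely, only finitely many $\theta_j$ are positive. The coefficients in (9) are unchanged when $\theta$ is divided by $\kappa$. So $Q^{(J)}=Q_P$ for all large $J$. Together with (6), this proves Theorem 3.3. ∎

## C Proof of Theorem 3.4

**Lemma C.1.** *The map $Q\mapsto F_Q$ is injective on laws with finite variance.*

*Proof.* We first vary the two input coordinates that training never uses, and then apply analytic continuation.

**An open set of parameters.** Take $x=-\lambda a+t_1e_4+t_2e_5$. At $\lambda=0$ and $t_1,t_2>0$,
$$\ell=\frac{t_1+t_2}2,\qquad q=\ell^2+\frac{t_1^2+t_2^2}{12}.$$
The Jacobian determinant of $(\ell,q)$ in $(t_1,t_2)$ is $(t_2-t_1)/12$, which is nonzero at $(1,2)$. By dominated convergence, $\ell$ and $q$ are $C^1$ away from $x=0$. So the determinant remains nonzero at $(1,2)$ for some small $\lambda>0$, which we fix.

By the inverse function theorem, and since $\tau^2\ge q/4>0$, the pairs $(\ell(x),\tau(x))$ cover an open subset of $\mathbb R\times(0,\infty)$ as $t_1,t_2$ vary. Put $Y=2\lambda\eta\mu\mathsf Y$. On that open set, $F_Q$ determines
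$$\Psi(\ell,\tau)=\mathbb E\big[\mathsf C\,\sigma(\ell\mathsf B+\tau\mathsf G+Y)\big].$$

**Analyticity.** Let $\gamma$ be the standard Gaussian density and $k(t)=\mathbb E\,\sigma(t+\mathsf G)$. Then
$$\Psi(\ell,\tau)=\mathbb E\big[\mathsf C\,\tau\,k\big((\ell\mathsf B+Y)/\tau\big)\big].$$
Since $k''=\gamma$, the function $k$ is entire. Integrating along the segment from $0$ to $t$ gives
$$|k(t)|\le C(1+|t|^2)\exp\big(\tfrac12\sigma(-\operatorname{Re}t^2)\big).$$

Fix real $\ell_0$ and $\tau_0>0$. For nearby complex $(\ell,\tau)$, write the argument of $k$ as $t=v+d$, with
$$v=(\ell_0\mathsf B+Y)/\tau,\qquad d=(\ell-\ell_0)\mathsf B/\tau .$$
If $|\arg\tau|\le\pi/8$, then $\operatorname{Re}v^2\ge|v|^2/\sqrt2$, so
$$-\operatorname{Re}t^2\le-|v|^2/\sqrt2+2|v||d|+|d|^2\le3|d|^2 .$$
On a small enough neighborhood, the integrand is therefore bounded by a constant times $|\mathsf C|(1+\mathsf B^2+Y^2)e^{\epsilon\mathsf B^2}$, with $\epsilon$ as small as we like. This is integrable, because $\mathsf B$ and $\mathsf C$ are sub-Gaussian and independent of $Y$. Hence $\Psi$ is real analytic on $\mathbb R\times(0,\infty)$, and $F_Q$ determines it everywhere.

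**Recovering the law.** We have
$$\mathbb E[\mathsf C\mathsf B]=\tfrac{3\eta}2\,\mathbb E\sigma(\mathsf H)^2+\tfrac\eta4=\tfrac\eta2 .$$
Differentiating at $\ell=0$ gives
$$\partial_\tau\Psi(0,\tau)=\mu\,\mathbb E\,\gamma(Y/\tau),\qquad \partial_\tau\partial_\ell\Psi(0,\tau)=-\frac{\eta}{2\tau^2}\,\mathbb E\big[Y\gamma(Y/\tau)\big].$$
So $F_Q$ determines $\mathbb Ee^{-sY^2}$ and $\mathbb E[Ye^{-sY^2}]$ for all $s>0$. By uniqueness of Laplace transforms of finite signed measures, it determines $\mathbb E[g_1(Y^2)+Yg_2(Y^2)]$ for all bounded Borel $g_1,g_2$. Every function in $C_c^\infty(\mathbb R)$ has this form, by splitting it into even and odd parts. Thus $F_Q$ determines $Q$. ∎

*Proof of Theorem 3.4.* Suppose the finite-dimensional distributions agree. Let $Q_1$ be the law of $\mathbb E[\sigma(\xi)]\,\xi$ under $P$, and note that $\mathbb E\sigma(\xi)>0$. On the event $K=1$, which has positive probability, $Q_P=Q_1$.

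Hence, with positive probability, $F_{Q_{P'}}$ also agrees with $F_{Q_1}$ at all rational points of $b^\perp$. By continuity of (2) and Lemma C.1, some realization of $Q_{P'}$ equals $Q_1$. So $P$ is the law of a finite nonnegative linear combination of independent samples from $P'$. The same holds with the roles exchanged, and Lemma A.3 gives $P=P'$. ∎

## D Proof of Theorem 4.3

**The program.** Choose an integer $k\ge2$ such that $p=(k+1)/(k-1)$ is at most $1+\varepsilon$. Starting from $g^1,g^2,g^3$ and one matrix $A$, compute
$$c=\langle g^3\rangle,\qquad z^0=|c|-\sqrt{(g^1)^2+(g^2)^2},$$
$$y^t=A\,\sigma(z^t)^p\quad(0\le t\le k),\qquad z^{t+1}=A^\top\sigma(y^t)^{1/p}\quad(0\le t<k),$$
and let $y=y^k$. The formula for $z^0$ is part of the nonlinearity defining $y^0$. Since $p\le1+\varepsilon$ and $1/p\ge1-\varepsilon$, every nonlinearity is Lipschitz up to $\varepsilon$.

**The initial support.** The variable $G_0=\sqrt n\,c$ is standard Gaussian. Independently of it, the points $\sqrt n\,\|(g^1_\alpha,g^2_\alpha)\|$ converge to a Poisson process $(t_j)$ of intensity $t\,dt$. So the positive entries of $\sqrt nz^0$, together with their number, converge in distribution to the positive values $w^0_1,\dots,w^0_K$ of $|G_0|-t_j$. Here $K$ is finite almost surely, and $\mathbb P(K=1)>0$.

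The matrix $A$ is independent of these entries and has exchangeable columns. By Skorokhod's representation and conditioning, it suffices to treat a deterministic sequence in which the positive entries are the first $K$ and converge to $w^0$.

Define
$$e_t=-\frac12+t\,\frac{p-1}{2p},\qquad w_j^{t+1}=\mathbb E\Big[\xi_j\,\sigma\Big(\sum_{i\le K}(w_i^t)^p\xi_i\Big)^{1/p}\Big]\ge0,$$
and pad each $w^t$ with zeros to a vector in $\mathbb R^n$. Our choice of $p$ gives $pe_k=1/2$.

**Claim($t$).** $\big\|n^{-pe_t}\sigma(z^t)^p-(w^t)^p\big\|\to0$ in probability.

Claim(0) holds by construction. Assume Claim($t$). Since $\|A\|=O_{\mathbb P}(1)$,
$$n^{1/2-pe_t}y^t\approx X:=\sum_{i\le K}(w_i^t)^p\,\Xi_i. \tag{11}$$
Hölder continuity and Jensen's inequality give $\|\sigma(v)^{1/p}-\sigma(v')^{1/p}\|_n\le\|v-v'\|_n^{1/p}$. Apply this to (11) and multiply by $n^{-1/2}A^\top$. We obtain, in probability,
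$$\|n^{-e_{t+1}}z^{t+1}-\zeta\|\to0,\qquad \zeta_\alpha=\big\langle\Xi_\alpha\,\sigma(X)^{1/p}\big\rangle .$$

The vector $\zeta$ has three properties.

1. $\|\zeta\|\le\|A\|\,\|\sigma(X)^{1/p}\|_n=O_{\mathbb P}(1)$.
2. For $j\le K$, $\zeta_j\to w_j^{t+1}$ in probability, by the law of large numbers.
3. $\max_{\alpha>K}|\zeta_\alpha|\to0$ in probability. Indeed, for $\alpha>K$ the column $\Xi_\alpha$ is independent of $X$. So $\zeta_\alpha$ is an average of iid centered variables, $\mathbb E\zeta_\alpha^4=O(n^{-2})$, and a union bound applies.

The vector $v=n^{-e_{t+1}}z^{t+1}$ inherits these three properties. Because $p>1$,
$$\sum_{\alpha>K}|v_\alpha|^{2p}\le\|v\|^2\max_{\alpha>K}|v_\alpha|^{2p-2}\to0 .$$
This proves Claim($t+1$).

**The limit.** At $t=k$, (11) reads $y\approx\sum_j(w_j^k)^p\,\Xi_j$. Undoing the conditioning, $\langle\psi(y)\rangle$ converges in distribution to $\int\psi\,d\widetilde Q_P$, where $\widetilde Q_P$ is the law of $\sum_j(w_j^k)^p\xi_j$ given $(K,w^0)$. This proves part 1.

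For part 2, suppose the limits for $P$ and $P'$ have the same law for every $\psi\in C_c^\infty$. Choose a countable family $(\psi_i)$ in $C_c^\infty$ that determines probability measures. By the Cramér–Wold theorem, the sequences $(\int\psi_i\,d\widetilde Q_P)_i$ and $(\int\psi_i\,d\widetilde Q_{P'})_i$ have the same law.

When $K=1$, we have $w_1^{t+1}=w_1^t\,\mathbb E\sigma(\xi)^{1+1/p}>0$, so $\widetilde Q_P$ is a positive dilation of $P$. The sequences arising from such dilations form a countable union of compact sets, hence a Borel set. Therefore $\widetilde Q_{P'}$ is also a positive dilation of $P$ with positive probability. The same holds with the roles exchanged, and Lemma A.3 gives $P=P'$. ∎

## E Proof of Proposition 4.4

We prove universality by induction on $i$, together with the following approximation property. For every $\epsilon>0$, there is a program without scalars, with nonlinearities in $C_c^\infty$ and the same matrices and initial vectors, whose vectors satisfy
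$$\mathbb P\Big(\max_{l\le i}\|g^l-\hat g^l\|_n>\epsilon\Big)\to0\quad\text{for every admissible }P.$$
Both statements are immediate for the initial vectors.

Assume them for $i-1$. Lemma A.1 shows that $c^i\to\int\psi^i(g;\mathring c^{<i})\,d\nu_{i-1}$ in probability. Choose $\hat\phi\in C_c^\infty$ with
$$\int|\phi^i(g;\mathring c^{<i})-\hat\phi(g)|^2\,d\nu_{i-1}<\epsilon^2 .$$
By Lemma A.1 again, $\|\phi^i(g^{<i};c^{<i})-\hat\phi(g^{<i})\|_n<\epsilon$ with probability tending to one.

Since $\hat\phi$ is Lipschitz, we can approximate the first $i-1$ lines closely enough that both their errors and $\|\hat\phi(g^{<i})-\hat\phi(\hat g^{<i})\|_n$ are at most $\epsilon$ with probability tending to one. Set $\hat g^i=W^i\hat\phi(\hat g^{<i})$. As $\mathbb P(\|W^i\|\le3)\to1$, we get $\mathbb P(\|g^i-\hat g^i\|_n>6\epsilon)\to0$. This proves the approximation property for $i$.

Apply Theorem 4.2 to the approximating program, with test functions in $C_c^\infty$ and with the fourth power of the norm. It shows that $(\hat g^1,\dots,\hat g^i)$ has a limit law $\nu_i^\epsilon$ that does not depend on $P$. By the approximation property, these laws are Cauchy in $\mathcal W_2$ as $\epsilon\to0$. Their limit $\nu_i$ is the limit law of $(g^1,\dots,g^i)$ for every admissible $P$. ∎
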